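# Decentralized Convex Finite-Sum Optimization in Õ(√d) Passes with Polylogarithmic Dependence on Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a strongly convex function on $\mathbb R^d$ by a network of $m$ nodes, each holding $n$ smooth convex components. The best variance-reduced method, CESAR, makes about $\sqrt{\bar\kappa_{\max}/(mn)}$ passes over ill-conditioned data, where $\bar\kappa_{\max}$ is a condition number. Cutting-plane methods avoid this dependence but make about $d$ passes. Under the assumptions used for CESAR, we give a randomized method with computation time $\tilde{\mathcal O}((n\sqrt d+d^{13/2})\log(1/\epsilon))$. Its computation time, communication rounds and oracle calls all depend only polylogarithmically on condition numbers. For $n\ge d^6$ it makes $\tilde{\mathcal O}(\sqrt d\log(1/\epsilon))$ passes, which improves on both approaches when $\bar\kappa_{\max}\gg mnd$. We also prove that every randomized algorithm needs $\tilde\Omega(\min\{\sqrt{\bar\kappa_{\max}/(mn)},d^{1/3}\})$ passes.

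## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\frac1n\sum_{j=1}^n f_{i,j}(x), \tag{1}$$

where $f$ is strongly convex and the components $f_{i,j}$ are smooth and convex. Node $i$ of a connected network accesses its components through a local incremental first-order oracle (LIFO) and exchanges messages with its neighbors. A *pass* consists of $n$ LIFO calls on every node.

Accelerated full-batch methods for (1) make a number of passes proportional to the square root of a local (Scaman et al., 2017) or global (Ye et al., 2023) condition number. Accelerated variance reduction (Allen-Zhu, 2017) lowers this cost, and Hendrikx et al. (2021) and Li et al. (2022) developed decentralized versions. Liu, Chen and Luo (2024) sharpened these results with CESAR, which makes $\mathcal O((mn+\sqrt{mn\bar\kappa_{\max}})\log(1/\epsilon))$ LIFO calls. They also gave nearly matching lower bounds.

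Those lower bounds use infinite-dimensional instances. In $\mathbb R^d$, a cutting-plane method solves (1) in $\tilde{\mathcal O}(d\log(1/\epsilon))$ passes, however poor the conditioning. It treats $f$ as a single function, and for a single function order $d$ queries are necessary in general. This leaves the question of whether the finite-sum structure helps when condition numbers are too large for variance reduction.

We show that it does. Our sparsified tilted ellipsoid method (SPARTE) makes $\tilde{\mathcal O}(\sqrt d\log(1/\epsilon))$ passes, plus a number of calls that is polynomial in $d$ and polylogarithmic in $n$. For $mn\ge d^6$, and ignoring logarithms, the best LIFO bound known to us therefore improves

$$\text{from}\quad mn+\min\{\sqrt{mn\bar\kappa_{\max}},\ mn\,d\}\qquad\text{to}\qquad mn+\min\{\sqrt{mn\bar\kappa_{\max}},\ mn\sqrt d\,\}.$$

We assume no similarity between nodes, no linear-model structure and no higher-order smoothness.

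The improvement applies to ill-conditioned problems with many more components than variables. Some restriction on the dimension is unavoidable: when $\bar\kappa=\bar\kappa_{\max}$, we prove that CESAR's LIFO bound is optimal up to logarithms once $d\gtrsim(\bar\kappa/(mn))^{3/2}$.

## 2. Preliminaries and Related Work

We first fix the setting and the cited tools, and then compare with earlier bounds.

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B(x,R)$ for a closed ball. The following assumptions are those of Liu et al. (2024).

**Assumption 2.1.** Each $f_{i,j}$ is convex and $L_{i,j}$-smooth.

**Assumption 2.2.** The function $f$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.3.** The network has a symmetric mixing matrix $W$, supported on its edges and diagonal, with $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and $1-\lambda_2(W)\ge\gamma>0$.

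The condition numbers are

$$\kappa=\frac L\mu,\qquad \bar\kappa=\frac1{mn\mu}\sum_{i,j}L_{i,j},\qquad \bar\kappa_{\max}=\max_i\frac1{n\mu}\sum_jL_{i,j}.$$

Let $x^*$ be the minimizer and $f^*=f(x^*)$. Local outputs $\hat x_1,\dots,\hat x_m$ are *$\epsilon$-suboptimal* if $\sum_i\|\hat x_i-x^*\|^2\le\epsilon^2$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide polylogarithmic factors in $m,n,d$ and the condition numbers. The initial distance to $x^*$ is absorbed in $\log(1/\epsilon)$.

Put $N=mn$, index the components by $k=(i,j)$, and let $\phi_k=f_{i,j}/N$, so that $f=\sum_k\phi_k$. Since $f-\phi_k$ is convex, every $\phi_k$ is $L$-smooth.

A LIFO call returns the value and gradient of one component, as in Agarwal and Bottou (2015). Unlike CESAR, our method uses the values. *Computation time* counts parallel steps in which each node makes at most one call.

In a *communication round*, each node may send $\mathcal O(d)$ numbers to each neighbor. We route messages on a breadth-first tree, which the black-box model of Liu et al. permits. The root can broadcast a point and collect a sum in $2D$ rounds, where $D$ is the diameter. We have $D=\tilde{\mathcal O}(1/\sqrt\gamma)$, because a Chebyshev polynomial in $W$ of that degree has all entries within $1/(2m)$ of $1/m$, and hence positive.

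We use three known results.

**Proposition 2.4** (Lovász and Vempala, 2007; Rudelson, 1999). *Let $Y$ be an isotropic log-concave vector in $\mathbb R^d$ and let $e$ be a unit vector.*

*(a) The density of $\langle e,Y\rangle$ is at most $1$. Moreover, $\mathbb P(\langle e,Y\rangle\ge0)\ge1/\mathrm e$, and $\mathbb P(|\langle e,Y\rangle|>z)\le\mathrm e^{1-z}$ for $z\ge0$.*

*(b) Fix $r\in(0,1)$. With probability at least $1-\omega$, the empirical mean of $d\cdot\mathrm{polylog}(d/\omega)$ independent copies of $Y$ has norm at most $r^2$, and their empirical covariance lies between $(1-r)I$ and $(1+r)I$.*

The high-probability form in (b) follows from $\mathbb P(\|Y\|>z\sqrt d)\le \mathrm e^{1-z}$, truncation and the matrix Bernstein inequality.

**Proposition 2.5** (Vaidya, 1996; see Bubeck, 2015, Chapter 2). *Suppose the values of a convex function vary by at most $V$ on a ball in $\mathbb R^d$. For $\alpha\in(0,1)$, a cutting-plane method minimizes it over the ball to error $\alpha V$ with $\mathcal O(d\log(2d/\alpha))$ evaluations of its value and gradient.*

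**Proposition 2.6** (Lovász and Vempala, 2006). *Let a convex body $K$ be given by a separation oracle and known balls $\mathbb B(x_0,\varrho)\subseteq K\subseteq\mathbb B(x_0,R')$. Let $\pi$ have density proportional to $\mathrm e^{-\langle\theta,x\rangle}$ on $K$. One can generate $l$ points whose joint law is within total variation $\omega$ of $\pi^{\otimes l}$ using*

$$(d^4+ld^3)\cdot\mathrm{polylog}\big(d,\ l,\ 1/\omega,\ R'/\varrho,\ 2+R'\|\theta\|\big)$$

*oracle calls.*

The two terms are the costs of rounding and of hit-and-run. The approximate mode needed for rounding is found by cutting planes.

### 2.2. Related Work

Table 1 lists the closest bounds. Other refinements treat unequal smoothness constants (Jin et al., 2022), time-varying networks (Metelev et al., 2024) and similar local functions (Tian et al., 2022; Takezawa et al., 2025). Their oracle complexities remain polynomial in a condition number.

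Dimension-dependent gains are known for structured problems. Examples are linear programs (Clarkson, 1995; Lee and Sidford, 2014), regression (Agarwal et al., 2020) and components that depend on few coordinates (Dong et al., 2022). For general convex components, we know of no earlier method that makes $o(d)$ passes with polylogarithmic dependence on conditioning and accuracy.

Several of our ingredients come from earlier work.

- Using a random subsample to limit the number of important components is the idea of Clarkson (1995). See also Cohen et al. (2015).
- Exponential tilts of a convex body underlie simulated annealing and the entropic barrier (Kalai and Vempala, 2006; Bubeck and Eldan, 2015; Abernethy and Hazan, 2016). These methods have $\tilde{\mathcal O}(\sqrt d)$ phases, but applying them directly to (1) costs $\mathrm{poly}(d)$ passes per phase.
- Carmon et al. (2021) use one pass to set up importance sampling inside a small ball.
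- Our tilt update is an extragradient step (Nemirovski, 2004), analyzed by the volume argument of Blum and Kalai (1999). Mairal (2015) also stores a minorant for each component.

What is new is that the geometry is built from the subsample alone. The other components enter only through a sparse local model, which $\tilde{\mathcal O}(1)$ passes suffice to construct.

*Table 1. Upper bounds, omitting $\log(1/\epsilon)$ and other logarithmic factors.*

| Method | Computation time | # Communication | # LIFO |
|---|---|---|---|
| Mudag (Ye et al., 2023) | $n\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ | $mn\sqrt\kappa$ |
| CESAR (Liu et al., 2024) | $n+\sqrt{n\bar\kappa_{\max}/m}+\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ | $mn+\sqrt{mn\bar\kappa_{\max}}$ |
| Cutting planes on a tree | $nd$ | $d/\sqrt\gamma$ | $mnd$ |
| SPARTE (Theorem 3.7) | $n\sqrt d+d^{13/2}$ | $d^{9/2}/\sqrt\gamma$ | $mn\sqrt d+md^{13/2}$ |

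## 3. The Algorithm and Main Results

We describe SPARTE, bound the cost of one iteration, and then bound the number of iterations.

### 3.1. The Algorithm

The method maintains a point $w$ and affine functions $a_k\le\phi_k$, each stored on the node that owns $\phi_k$. We call $(w,\{a_k\})$ a *$\Delta$-certificate* if

$$f(w)-\sum_ka_k(x^*)\le\Delta.$$

In terms of the nonnegative convex residuals $h_k=\phi_k-a_k$, this says

$$f(w)-f^*+\sum_kh_k(x^*)\le\Delta. \tag{2}$$

Algorithm 1 turns a $\Delta$-certificate into a $\Delta/2$-certificate. Its one tunable parameter is a sampling rate $q\in[1/N,1]$. The others are

$$\Lambda=\ln(16dN\kappa),\qquad J=\lceil\log_2(8\kappa)\rceil,\qquad T=\lceil C_1\Lambda\sqrt d\rceil,$$

$$\omega=\frac1{100JT},\qquad b=\lceil4\ln(N/\omega)\rceil,\qquad s=\max\{d/q,\ C_2d^2\Lambda^5\}.$$

Here $r\le1/25$ is a sufficiently small absolute constant. The absolute constants $C_1$ and $C_2$ are sufficiently large, and the three are chosen in the order $r,C_1,C_2$. The numbers $L_{i,j}$ are never needed.

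For a random set $S$ of components and $R=\sqrt{2\Delta/\mu}$, define

$$G(x)=\frac1q\sum_{k\in S}h_k(x),\qquad K=\{x\in\mathbb B(w,2R):\ G(x)\le(16J+2)\Delta\}. \tag{3}$$

Separating a point from $K$ requires only the components in $S$. Sampling from $K$ therefore needs no pass.

> **Algorithm 1** Halve$(w,\{a_k\},\Delta)$
>
> 1. Set $\vartheta=\Delta/s$, $\ \Gamma=\Delta/(4rT)$, $\ \zeta=r^2\Gamma$ and $\theta_1=0$.
> 2. Put each $k$ in $S$ independently with probability $q$, and define $K$ by (3).
> 3. **For** $t=1,\dots,T$, perform lines 4–8.
> 4. Let $\pi_t$ have density proportional to $\mathrm e^{-\langle\theta_t,x\rangle}$ on $K$. Draw $\tilde{\mathcal O}(d)$ samples from it. Compute their mean $\hat c_t$, their covariance $\hat\Sigma_t$, and $B_t=\hat\Sigma_t^{1/2}$.
> 5. Draw and broadcast $b$ further samples $X_1,\dots,X_b$. The nodes compute $\tau_k=\max_{l\le b}h_k(X_l)$ for all $k$.
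> 6. Set $p_k=\min\{1,\tau_k/\vartheta+1/N\}$ and draw independent $\xi_k\sim\mathrm{Bernoulli}(p_k)$. Define
> $$\tilde f_t=\sum_ka_k+\sum_k\frac{\xi_k}{p_k}h_k,\qquad \psi_t(u)=\tilde f_t(\hat c_t+B_tu)+\frac{\Gamma}{2r}\|u\|^2.$$
> 7. Use cutting planes to find $u_t$ such that
> $$\|u_t\|\le r,\qquad\langle\nabla\psi_t(u_t),u_t\rangle+r\|\nabla\psi_t(u_t)\|\le r\zeta. \tag{4}$$
> 8. Set $y_t=\hat c_t+B_tu_t$ and compute $g_t=\nabla f(y_t)$ in one pass. Set
> $$v_t=B_tg_t+\frac\Gamma ru_t,\qquad\eta_t=\frac r{\Gamma+\|v_t\|},\qquad\theta_{t+1}=\theta_t+\eta_tg_t.$$
> 9. With $H=\sum_{t=1}^T\eta_t$, **return**
> $$w^+=\frac1H\sum_t\eta_ty_t,\qquad a_k^+=\frac1H\sum_t\eta_t\big(\phi_k(y_t)+\langle\nabla\phi_k(y_t),\cdot-y_t\rangle\big).$$

The root runs the sampler of Proposition 2.6 and the cutting-plane method. The sums in line 9 are accumulated during line 8, using $\mathcal O(nd)$ memory per node. A call of Halve is *abandoned* if an operation is undefined or if its cost would exceed the bounds of Theorem 3.3.

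> **Algorithm 2** SPARTE$(x,\epsilon)$
>
> 1. **While** $\|\nabla f(x)\|>\mu\epsilon/\sqrt m$, perform lines 2–4.
> 2. Set $w=x$ and $\Delta=\|\nabla f(x)\|^2/\mu$. Let $a_k$ be the tangent of $\phi_k$ at $x$.
> 3. Repeat $J$ times, stopping if a call is abandoned: replace $(w,\{a_k\})$ by Halve$(w,\{a_k\},\Delta)$, and then $\Delta$ by $\Delta/2$.
> 4. If no call was abandoned and $\|\nabla f(w)\|\le\|\nabla f(x)\|/2$, set $x=w$.
> 5. Broadcast and **output** $x$.

### 3.2. The Complexity Analysis

Until Section 3.2.3, we study one call of Halve whose input is a $\Delta$-certificate. Let $c_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$, and put

$$\mathcal E_t(z)=\{\hat c_t+B_tu:\ \|u\|\le z\}.$$

#### 3.2.1. Cost of One Iteration

The first lemma shows that $K$ contains $x^*$, and that few residuals are large at any point of $K$.

**Lemma 3.1.** *There is $M=\mathcal O(\Lambda)$ such that, with probability at least $1-1/(16J)-2\omega$:*

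*(a) $G(x^*)\le16J\Delta$, and in particular $x^*\in K$;*

*(b) $\sum_k\min\{h_k(x),\vartheta\}\le M\Delta$ for every $x\in K$;*

*(c) $|S|=\tilde{\mathcal O}(qN+1)$, and each node holds $\tilde{\mathcal O}(qn+1)$ members of $S$.*

The second shows that logarithmically many test points give a sparse model that is accurate on a whole ellipsoid.

**Lemma 3.2.** *Suppose the conclusions of Lemma 3.1 hold. Conditionally on the past, iteration $t$ satisfies the following with probability at least $1-5\omega$:*

*(a) $\|\Sigma_t^{-1/2}(\hat c_t-c_t)\|\le r^2$, $\ (1-r)\Sigma_t\preceq\hat\Sigma_t\preceq(1+r)\Sigma_t$, and $\mathcal E_t(2r)\subseteq K$;*

*(b) $\sum_k\xi_k=\tilde{\mathcal O}(s)$;*

*(c) $\|B_t(\nabla\tilde f_t(x)-\nabla f(x))\|\le\zeta$ for every $x\in\mathcal E_t(r)$.*

We call a run of Halve *regular* if the conclusions of Lemma 3.1 hold and those of Lemma 3.2 hold for all $t$.

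**Theorem 3.3.** *In a regular run, the initialization and each iteration require at most*

- *computation time $\tilde{\mathcal O}(n+d^2/q+d^4(qn+1))$,*
- *$\tilde{\mathcal O}(d^4/\sqrt\gamma)$ communication rounds, and*
- *$\tilde{\mathcal O}(N+d^2/q+d^4(qN+1))$ LIFO calls.*

#### 3.2.2. Convergence Analysis

The stepsize $\eta_t$ moves the mean of $\pi_{t+1}$ close to $y_t$. Hence $y_t$ lies well inside the next ellipsoid, and a small stepsize implies a large decrease of $f$.

**Lemma 3.4.** *In a regular run, for $2\le t\le T$,*

$$f(y_{t-1})-f(y_t)\ge\frac{3r^2}{4\eta_t}-\frac\Delta{4T}.$$

Large stepsizes help through a regret bound.

**Lemma 3.5.** *In a regular run,*

$$\sum_{t=1}^T\eta_t\langle g_t,y_t-x^*\rangle\le\mathcal R\triangleq T+1+d\ln(\kappa T^2).$$

Combining the two lemmas makes the error decay like $d/T^2$, which is the source of the square root.

**Theorem 3.6.** *A run of Halve is regular with probability at least $1-1/(4J)$. A regular run returns a $\Delta/2$-certificate.*

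#### 3.2.3. Upper Complexity Bounds

**Theorem 3.7.** *Under Assumptions 2.1–2.3, SPARTE stops almost surely, and its output is always $\epsilon$-suboptimal. With $q=\min\{1,d^2/n\}$, it requires in expectation*

- *computation time $\tilde{\mathcal O}\big((n\sqrt d+d^{13/2})\log(1/\epsilon)\big)$,*
- *$\tilde{\mathcal O}\big(d^{9/2}\gamma^{-1/2}\log(1/\epsilon)\big)$ communication rounds, and*
- *$\tilde{\mathcal O}\big((mn\sqrt d+md^{13/2})\log(1/\epsilon)\big)$ LIFO calls.*

*With $q=\min\{1,d^2/(mn)\}$, the same communication bound holds, and the expected number of LIFO calls is $\tilde{\mathcal O}\big((mn\sqrt d+d^{13/2})\log(1/\epsilon)\big)$.*

Suppose $n\ge d^6$ and ignore logarithms.

- Relative to CESAR, the time and LIFO bounds improve by a factor of at least $\sqrt{\bar\kappa_{\max}/(mnd)}$ when $\bar\kappa_{\max}\gg mnd$. The communication bound improves when $\kappa\gg d^9$. For example, all three improve together when $m\ge d^2$ and $\kappa\asymp\bar\kappa_{\max}\gg mnd$.
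- Relative to cutting planes, the time and LIFO bounds improve by a factor $\sqrt d$. Cutting planes use fewer communication rounds.

Outside this range one can run whichever method has the better bound, since that choice depends only on the problem parameters.

## 4. The Lower Bounds and Discussion

The lower bounds of Liu et al. (2024) concern span-restricted methods on $\ell_2$, so they do not conflict with Theorem 3.7. The following bound holds in $\mathbb R^d$. It allows arbitrary query points, function values and unlimited communication.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $mn\ge2$, let $P\ge24$ be an integer, and suppose that*

$$\bar\kappa\ge2000\,mnP^2\qquad\text{and}\qquad d\ge CP^3\ln(mnP).$$

*For every randomized algorithm making at most $mnP/16$ LIFO calls, there is an instance of (1) with all $L_{i,j}=\bar\kappa\mu$ on which its output $\hat x$ satisfies*

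$$\mathbb P\left(\|\hat x-x^*\|\le\frac{\|x^*\|}{64P}\right)\le\frac12.$$

Take the largest admissible $P$, assuming one exists. Starting from the origin, relative accuracy $1/(64d)$ then requires

$$\tilde\Omega\big(\min\{\sqrt{mn\bar\kappa},\ mn\,d^{1/3}\}\big)$$

LIFO calls, and computation time at least $1/m$ times this quantity. Table 2 collects the consequences.

*Table 2. LIFO complexity up to logarithms, for $\bar\kappa=\bar\kappa_{\max}\gg mn\ge d^6$ and relative accuracy $1/(64d)$. Here $\chi=\bar\kappa/(mn)$.*

| Range | Lower bound | Previous upper bound | Upper bound with Theorem 3.7 |
|---|---|---|---|
| $\chi\le d^{2/3}$ | $mn\sqrt\chi$ | $mn\sqrt\chi$ | $mn\sqrt\chi$ |
| $d^{2/3}\le\chi\le d$ | $mn\,d^{1/3}$ | $mn\sqrt\chi$ | $mn\sqrt\chi$ |
| $\chi\ge d$ | $mn\,d^{1/3}$ | $mn\min\{\sqrt\chi,d\}$ | $mn\sqrt d$ |

Our bounds do not match in the last two rows. The additive term $d^{13/2}$ is also large. It is the product of $\sqrt d$ iterations, $d^4$ sampler queries and $d^2$ sampled components. A faster sampler would reduce this term and the communication bound without changing the convergence proof.

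## 5. Conclusion

With sufficiently many components, decentralized convex finite sums can be minimized in $\tilde{\mathcal O}(\sqrt d\log(1/\epsilon))$ passes, with polylogarithmic dependence on condition numbers in all three complexity measures. This is an oracle-complexity result, and we make no claim about practical speed. It remains open to locate the optimal exponent of $d$ between $1/3$ and $1/2$, and to keep our pass bound while matching the communication of cutting planes.

## References

Abernethy, J. and Hazan, E. Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*, 2016.

Agarwal, A. and Bottou, L. A lower bound for the optimization of finite sums. *ICML*, 2015.

Agarwal, N., Kakade, S., Kidambi, R., Lee, Y. T., Netrapalli, P., and Sidford, A. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

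Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

Bubeck, S. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

Bubeck, S. and Eldan, R. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

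Han, Y., Xie, G., and Zhang, Z. Lower complexity bounds of finite-sum optimization problems: The results and construction. arXiv:2103.08280, 2021.

Hendrikx, H., Bach, F., and Massoulié, L. An optimal algorithm for decentralized finite-sum optimization. *SIAM Journal on Optimization*, 31, 2021.

Jin, Y., Sidford, A., and Tian, K. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640, 2022.

Kalai, A. T. and Vempala, S. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 2006.

Lee, Y. T. and Sidford, A. Path finding methods for linear programming. *FOCS*, 2014.

Li, H., Lin, Z., and Fang, Y. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. *JMLR*, 23, 2022.

Liu, Y., Chen, L., and Luo, L. Decentralized convex finite-sum optimization with better dependence on condition numbers. *ICML*, 2024.

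Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

Mairal, J. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25, 2015.

Metelev, D., Chezhegov, S., Rogozin, A., Beznosikov, A., Sholokhov, A., Gasnikov, A., and Kovalev, D. Decentralized finite-sum optimization over time-varying networks. arXiv:2402.02490, 2024.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

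Rudelson, M. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

Takezawa, Y., Jiang, X., Rodomanov, A., and Stich, S. U. Exploiting similarity for computation and communication-efficient decentralized optimization. *ICML*, 2025.

Tian, Y., Scutari, G., Cao, T., and Gasnikov, A. Acceleration in distributed optimization under similarity. *AISTATS*, 2022.

Vaidya, P. M. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Ye, H., Luo, L., Zhou, Z., and Zhang, T. Multi-consensus decentralized accelerated gradient descent. *JMLR*, 24, 2023.

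## Appendix Outlines

Appendix A proves the results on the cost of one iteration. Appendix B proves convergence and Theorem 3.7. Appendix C proves the lower bound. Constants in Appendix A may depend on $r$ and $C_1$. Those in A.1 and in the bounds used to choose $C_2$ do not depend on $C_2$.

## A. Proofs for Section 3.2.1

By (2) and strong convexity, $\|w-x^*\|\le R$. Each $h_k$ is nonnegative and $L$-smooth, so

$$\|\nabla h_k(x^*)\|\le\sqrt{2Lh_k(x^*)}\le\sqrt{2L\Delta}\le LR.$$

Thus every $x\in\mathbb B(w,2R)$ satisfies

$$\|x-x^*\|\le3R,\qquad\|\nabla f(x)\|\le3LR,\qquad\|\nabla h_k(x)\|\le4LR. \tag{5}$$

We repeatedly use $LR^2=2\kappa\Delta$ and the fact that $J$, $b$ and $\ln(1/\omega)$ are $\mathcal O(\Lambda)$. For a sum $Y$ of independent $[0,1]$-valued variables, we use the Chernoff bounds

$$\mathbb P(Y\le\mathbb EY/2)\le\mathrm e^{-\mathbb EY/8},\qquad\mathbb P(Y\ge2\mathbb EY+z)\le\mathrm e^{-z}. \tag{6}$$

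### A.1. Proof of Lemma 3.1

By (2), $\mathbb EG(x^*)\le\Delta$. Markov's inequality gives (a) with failure probability at most $1/(16J)$. The second bound in (6), with $z=\ln((m+1)/\omega)$, gives (c) with failure probability at most $\omega$.

For (b), set

$$Q(x)=\sum_k\min\{h_k(x),\vartheta\},\qquad \varrho=\frac R{8\kappa N^2}.$$

By (5) and $q\ge1/N$, both $G$ and $Q$ are $4N^2LR$-Lipschitz on $\mathbb B(w,2R)$. Each therefore changes by at most $\Delta$ over distance $\varrho$.

Take a $\varrho$-net $\mathcal N$ of this ball with $|\mathcal N|\le(1+4R/\varrho)^d$, and put

$$M=1+\max\left\{2(16J+3),\ \frac8d\ln\frac{|\mathcal N|}\omega\right\}=\mathcal O(\Lambda).$$

Fix $z\in\mathcal N$ with $Q(z)\ge(M-1)\Delta$. The variable $Y=\sum_{k\in S}\min\{h_k(z)/\vartheta,1\}$ has mean

$$qQ(z)/\vartheta\ge qs(M-1)\ge d(M-1).$$

By (6), except with probability $\omega/|\mathcal N|$,

$$G(z)\ge\vartheta Y/q>Q(z)/2\ge(16J+3)\Delta.$$

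With probability at least $1-\omega$, this holds for all such $z$. If some $x\in K$ had $Q(x)>M\Delta$, its nearest net point would satisfy both $Q(z)>(M-1)\Delta$ and $G(z)\le(16J+3)\Delta$. This is a contradiction. ∎

### A.2. Proof of Lemma 3.2

We omit the index $t$. The body $K$ contains a ball of radius $\varrho$ (see A.3), so $\pi$ is a nondegenerate log-concave distribution. At a cost of $\omega$ in probability, we may treat the samples as exact and independent.

*Part (a).* The moment estimates follow from Proposition 2.4(b), with failure probability $\omega$. They imply

$$\|\Sigma^{-1/2}(x-c)\|\le r^2+2r\sqrt{1+r}\le\tfrac1{10}\qquad\text{for }x\in\mathcal E(2r). \tag{7}$$

By Proposition 2.4(a), every closed halfspace that meets $\mathcal E(2r)$ has $\pi$-probability at least $1/\mathrm e-1/10>1/4$. A point outside $K$ lies in a closed halfspace disjoint from $K$. Hence $\mathcal E(2r)\subseteq K$.

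*The test points dominate the ellipsoid.* Let $x$ maximize $h_k$ over $\mathcal E(2r)$. By convexity, $h_k(y)\ge h_k(x)$ whenever $\langle\nabla h_k(x),y-x\rangle\ge0$. Each $X_l$ satisfies this condition with probability at least $1/4$. Since $N(3/4)^b\le\omega$, with probability at least $1-\omega$ we have

$$\tau_k\ge\max_{x\in\mathcal E(2r)}h_k(x)\qquad\text{for all }k. \tag{8}$$

*Part (b).* The test points lie in $K$, so Lemma 3.1(b) gives

$$\sum_k\min\{\tau_k,\vartheta\}\le\sum_{l=1}^bQ(X_l)\le bM\Delta. \tag{9}$$

Thus $\sum_kp_k\le1+bMs$, and (6) gives (b) with failure probability $\omega$.

*Part (c).* Condition on the samples. For $\|u\|\le r$ and a unit vector $e$, put $x=\hat c+Bu$ and

$$Z(u,e)=\langle\nabla\tilde f(x)-\nabla f(x),Be\rangle=\sum_{k:\,p_k<1}\Big(\frac{\xi_k}{p_k}-1\Big)\langle\nabla h_k(x),Be\rangle.$$

Convexity, $h_k\ge0$ and (8) give

$$r|\langle\nabla h_k(x),Be\rangle|\le\max_{\pm}h_k(x\pm rBe)-h_k(x)\le\tau_k.$$

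If $p_k<1$, then $\tau_k\le\vartheta p_k<\vartheta$. The summands of $Z(u,e)$ are therefore independent, centered and bounded by $\vartheta/r$. By (9), their total variance is at most

$$\sum_{k:\,p_k<1}\frac{\tau_k^2}{r^2p_k}\le\frac{\vartheta bM\Delta}{r^2}.$$

Bernstein's inequality shows that, except with probability $2\mathrm e^{-z}$,

$$|Z(u,e)|\le\frac\Delta r\left(\sqrt{\frac{2zbM}s}+\frac zs\right). \tag{10}$$

We have $|\xi_k/p_k-1|\le N$. Also $\|B\|\le2R$, because the samples lie in $\mathbb B(w,2R)$. By (5) and smoothness, $Z$ is $16N^2\kappa\Delta$-Lipschitz in each argument. Since $\zeta=r\Delta/(4T)$, a net of $\exp(\mathcal O(d\Lambda))$ pairs $(u,e)$ approximates all its values to within $\zeta/2$.

Choose $z=\mathcal O(d\Lambda)$ so that (10) holds on the whole net with probability at least $1-\omega$. Since $s\ge C_2d^2\Lambda^5$, the right side of (10) is

$$\mathcal O\left(\frac\Delta{\sqrt{C_2}\,\Lambda\sqrt d}\right).$$

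This is at most $\zeta/2$ for large $C_2$, which proves (c). The five failure events have total probability at most $5\omega$. ∎

### A.3. Proof of Theorem 3.3

*Initialization.* The root collects the affine function $\sum_ka_k$. By Proposition 2.5, it uses $\tilde{\mathcal O}(d)$ evaluations of $G$ to find $x_0\in\mathbb B(w,R)$ with $G(x_0)\le G(x^*)+\Delta$. Lemma 3.1(a) and the Lipschitz bound in A.1 give

$$\mathbb B(x_0,\varrho)\subseteq K\subseteq\mathbb B(x_0,3R).$$

*Sampling.* All $y_t$ lie in $K$, and $\eta_t\le r/\Gamma$. Hence (5) gives

$$3R\|\theta_t\|\le3R\cdot T\cdot\frac r\Gamma\cdot3LR=72r^2\kappa T^2\le\kappa T^2\qquad(t\le T+1). \tag{11}$$

The value and gradient of $G$ provide a separation oracle for $K$. By Proposition 2.6, the samples in lines 4 and 5 require $\tilde{\mathcal O}(d^4)$ evaluations of $G$. Each costs time $\tilde{\mathcal O}(qn+1)$, $\tilde{\mathcal O}(qN+1)$ calls and $2D$ rounds.

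*Passes.* Lines 5 and 8 use $b+1$ passes and $\mathcal O(bD)$ rounds.

*The local problem.* The function $\psi_t$ is convex and $\beta$-smooth for some $\beta=\mathcal O(N^2\kappa\Delta)$, which we take to be at least $\zeta/r$. By (5) and Lemma 3.2(c), it varies by $\mathcal O(\kappa\Delta)$ on $\mathbb B(0,r)$.

Suppose $u\in\mathbb B(0,r)$ violates (4). Move from $u$ a fraction $\alpha=\zeta/(4r\beta)\le1$ of the way to $-r\nabla\psi_t(u)/\|\nabla\psi_t(u)\|$. By smoothness, this lowers $\psi_t$ by more than

$$\alpha r\zeta-2\beta\alpha^2r^2=\frac{\zeta^2}{8\beta}.$$

So minimizing $\psi_t$ to error $\zeta^2/(8\beta)$ ensures (4). By Proposition 2.5, this takes $\tilde{\mathcal O}(d)$ evaluations. Each costs $2D$ rounds and $\tilde{\mathcal O}(s)$ calls, even if all selected components lie on one node. The time and call counts are thus $\tilde{\mathcal O}(ds)=\tilde{\mathcal O}(d^2/q+d^3)$.

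Adding these costs proves the theorem. ∎

## B. Proofs for Sections 3.2.2 and 3.2.3

We first describe the effect of one tilt.

**Lemma B.1.** *In a regular run, for every $t\le T$,*

$$\langle v_t,u_t\rangle+r\|v_t\|\le3r\zeta, \tag{12}$$

$$\mathbb E_{X\sim\pi_t}\exp(-\eta_t\langle g_t,X-y_t\rangle)\le\mathrm e. \tag{13}$$

*Moreover, $y_t\in\mathcal E_{t+1}(r/4)$ for $t<T$.*

*Proof.* We omit the index $t$. All constants in this proof are independent of $r$, $C_1$ and $C_2$.

Lemma 3.2(c) gives $\|v-\nabla\psi(u)\|\le\zeta$, so (4) implies (12). The definitions of $v$ and $\eta$ give

$$\|\eta Bg\|\le r,\qquad\eta Bg+u=\eta\Big(v+\frac{\|v\|}ru\Big).$$

Using $\|u\|\le r$ and (12),

$$\Big\|v+\frac{\|v\|}ru\Big\|^2\le\frac{2\|v\|}r\big(r\|v\|+\langle v,u\rangle\big)\le6r^2\Gamma\|v\|.$$

Therefore

$$\|\eta Bg+u\|\le\frac{r^2\sqrt{6\Gamma\|v\|}}{\Gamma+\|v\|}\le2r^2. \tag{14}$$

For $X\sim\pi_t$, let $Y=\Sigma^{-1/2}(X-c)$, and let $z=-\eta\Sigma^{1/2}g$. Then $Y$ is isotropic and log-concave, and $\|z\|\le r/\sqrt{1-r}\le2r$. The distribution $\pi_{t+1}$ is obtained by reweighting with $\mathrm e^{\langle z,Y\rangle}$.

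Apply the inequality $|\mathrm e^a-1-a|\le a^2\mathrm e^{|a|}$, Hölder's inequality and the tail bound of Proposition 2.4(a). For small $r$, uniformly over unit vectors $e$,

$$\mathbb E\,\mathrm e^{\langle z,Y\rangle}=1+\mathcal O(r^2),$$

$$\mathbb E\big[\langle e,Y\rangle\,\mathrm e^{\langle z,Y\rangle}\big]=\langle e,z\rangle+\mathcal O(r^2),\qquad \mathbb E\big[\langle e,Y\rangle^2\,\mathrm e^{\langle z,Y\rangle}\big]=1+\mathcal O(r).$$

By (7), $\eta\langle g,y-c\rangle\le\|z\|/10$. Together with the first estimate, this proves (13). The three estimates also give

$$\Sigma_{t+1}\succeq\tfrac12\Sigma,\qquad\|\Sigma^{-1/2}(c_{t+1}-c)-z\|=\mathcal O(r^2). \tag{15}$$

Now write $y=\hat c-\eta\hat\Sigma g+B(\eta Bg+u)$. Lemma 3.2(a) and (14) give

$$\|\Sigma^{-1/2}(y-c)-z\|\le r^2+r\|z\|+2r^2\sqrt{1+r}=\mathcal O(r^2).$$

By (15), it follows that $\|\Sigma_{t+1}^{-1/2}(y-c_{t+1})\|=\mathcal O(r^2)$. Lemma 3.2(a) at iteration $t+1$ then gives $\|B_{t+1}^{-1}(y-\hat c_{t+1})\|=\mathcal O(r^2)$. This is at most $r/4$ for small $r$. ∎

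### B.1. Proof of Lemma 3.4

By Lemma B.1, $y_{t-1}=\hat c_t+B_tu'$ for some $\|u'\|\le r/4$. We use convexity, (12), and $\langle u_t,u_t-u'\rangle\ge-\|u'\|^2/4$:

$$\begin{aligned}
f(y_{t-1})-f(y_t)&\ge\langle B_tg_t,u'-u_t\rangle\\
&=\langle v_t,u'\rangle-\langle v_t,u_t\rangle+\frac\Gamma r\langle u_t,u_t-u'\rangle\\
&\ge\frac34r\|v_t\|-3r^3\Gamma-\frac{r\Gamma}{64}\\
&\ge\frac34r(\Gamma+\|v_t\|)-r\Gamma.
\end{aligned}$$

The last expression equals $3r^2/(4\eta_t)-\Delta/(4T)$. ∎

### B.2. Proof of Lemma 3.5

Define

$$I_t=\int_K\exp\Big(-\sum_{l<t}\eta_l\langle g_l,x-y_l\rangle\Big)\,\mathrm dx.$$

The ratio $I_{t+1}/I_t$ is the left side of (13). Hence $I_{T+1}\le\mathrm e^T\mathrm{vol}(K)$.

Let $\alpha=1/(\kappa T^2)$. Since $x^*\in K$, the set $(1-\alpha)x^*+\alpha K$ lies in $K$, and it has volume $\alpha^d\mathrm{vol}(K)$. By (5) and (11), its points satisfy $|\langle\theta_{T+1},x-x^*\rangle|\le1$. Thus

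$$I_{T+1}\ge\alpha^d\,\mathrm{vol}(K)\exp\Big(\sum_t\eta_t\langle g_t,y_t-x^*\rangle-1\Big).$$

Comparing the two bounds and taking logarithms proves the lemma. ∎

### B.3. Proof of Theorem 3.6

By Lemmas 3.1 and 3.2, the run fails to be regular with probability at most

$$\frac1{16J}+2\omega+5T\omega\le\frac1{4J}.$$

Consider a regular run, which by Theorem 3.3 is not abandoned. Define

$$\Phi_t=f(y_t)-f^*+(2T-t)\frac\Delta{4T}.$$

By (5), $\Delta/4\le\Phi_t\le10\kappa\Delta$. Lemma 3.4 says that $\Phi_{t-1}\ge\Phi_t+3r^2/(4\eta_t)$. Hence

$$\sum_{t=2}^T\ln\Big(1+\frac{3r^2}{4\eta_t\Phi_t}\Big)\le\ln\frac{\Phi_1}{\Phi_T}\le\ln(40\kappa)\le2\Lambda.$$

Let $U=\sum_{t=2}^T\eta_t\Phi_t$. The function $z\mapsto\ln(1+3r^2/(4z))$ is convex on $z>0$. For $C_1\ge3$, Jensen's inequality gives

$$\ln\Big(1+\frac{3r^2(T-1)}{4U}\Big)\le\frac{2\Lambda}{T-1}\le1.$$

Since $\mathrm e^z-1\le2z$ on $[0,1]$, we obtain

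$$U\ge\frac{3r^2(T-1)^2}{16\Lambda}.$$

The right side is $\Omega(r^2C_1^2d\Lambda)$, whereas $\mathcal R=\mathcal O(C_1d\Lambda)$, both with constants independent of $C_1$. So $U\ge2\mathcal R$ for large $C_1$.

Convexity gives $\Phi_t\le\langle g_t,y_t-x^*\rangle+\Delta/2$. By Lemma 3.5,

$$2\mathcal R\le U\le\sum_{t=1}^T\eta_t\Phi_t\le\mathcal R+\frac{H\Delta}2.$$

Thus $\mathcal R/H\le\Delta/2$.

Each $a_k^+$ is an average of tangents of $\phi_k$, so $a_k^+\le\phi_k$. Finally, Jensen's inequality and Lemma 3.5 give

$$f(w^+)-\sum_ka_k^+(x^*)\le\frac1H\sum_t\eta_t\langle g_t,y_t-x^*\rangle\le\frac{\mathcal R}H\le\frac\Delta2.\qquad∎$$

### B.4. Proof of Theorem 3.7

Line 2 of Algorithm 2 creates a $\Delta$-certificate, because

$$f(x)-\sum_ka_k(x^*)=\langle\nabla f(x),x-x^*\rangle\le\|\nabla f(x)\|^2/\mu.$$

By Theorem 3.6, all $J$ calls in line 3 are regular with conditional probability at least $3/4$. In that event,

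$$\|\nabla f(w)\|^2\le2L(f(w)-f^*)\le2L\cdot2^{-J}\frac{\|\nabla f(x)\|^2}\mu\le\frac{\|\nabla f(x)\|^2}4,$$

so line 4 accepts $w$.

Every acceptance at least halves the gradient norm. From the initial point $x^0$, the expected number of executions of the loop is therefore

$$\mathcal O\left(\log\Big(2+\frac{\sqrt m\,\kappa\|x^0-x^*\|}\epsilon\Big)\right).$$

At termination, strong convexity gives $\sqrt m\,\|x-x^*\|\le\epsilon$.

Each execution has at most $JT=\tilde{\mathcal O}(\sqrt d)$ iterations. By the abandonment rule, the bounds of Theorem 3.3 apply even to runs that are not regular.

For $q=\min\{1,d^2/n\}$, we have $d^2/q\le n+d^2$ and $qn\le d^2$. One iteration then costs time $\tilde{\mathcal O}(n+d^6)$ and $\tilde{\mathcal O}(N+md^6)$ calls. For $q=\min\{1,d^2/N\}$, it costs $\tilde{\mathcal O}(N+d^6)$ calls. In both cases it uses $\tilde{\mathcal O}(d^4/\sqrt\gamma)$ rounds. Multiplying by the number of iterations gives the stated bounds. ∎

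## C. Proof of Theorem 4.1

We use a chain in random directions (Nemirovski, 1994; Woodworth and Srebro, 2016), with links spread over components as in Han et al. (2021). Squared distances to subsets of the unit ball prevent distant queries from revealing links early.

### C.1. The Instance

Let $v_0,\dots,v_P$ be independent uniform unit vectors. Independently, let $k_1,\dots,k_P$ be independent uniform component indices. Put

$$h=\frac1{2\sqrt P},\qquad\delta=\frac h{8P},\qquad\lambda=\frac\mu h.$$

Define

$$\mathcal C_k=\{x:\ \|x\|\le1,\ \ \langle v_{t-1}-v_t,x\rangle\le\delta\text{ for every }t\text{ with }k_t=k\}.$$

For $k=(i,j)$, set

$$f_{i,j}(x)=\frac\mu2\|x\|^2-\lambda\langle v_0,x\rangle+\frac{(\bar\kappa-1)\mu}2\,\mathrm{dist}(x,\mathcal C_k)^2.$$

Each component is $\mu$-strongly convex and $\bar\kappa\mu$-smooth. The oracle answer at $x$ is determined by $x$, $v_0$ and the projection of $x$ onto $\mathcal C_k$.

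We use the spherical cap bound: for fixed $\|y\|\le1$ and $z>0$,

$$\mathbb P(\langle v_t,y\rangle\ge z)\le\mathrm e^{-dz^2/2}. \tag{16}$$

Except with probability $(P+1)^2\mathrm e^{-d/(8P^2)}$, all inner products between distinct $v_t$ have magnitude at most $1/(2P)$. Their Gram matrix then has spectrum in $[1/2,3/2]$. We assume this event in C.2.

### C.2. An Accurate Output Correlates with $v_P$

The minimum-norm solution $\bar x$ of $\langle v_t,\bar x\rangle=h$ for $0\le t\le P$ satisfies $\|\bar x\|^2\le2(P+1)h^2\le1$. It belongs to every $\mathcal C_k$, so

$$f(x^*)\le f(\bar x)\le-\mu/2.$$

Write $z_t=\langle v_t,x^*\rangle$ and $a=(\bar\kappa-1)\mu/N\ge1536P^2\mu$. The last inequality implies

$$z_0\ge\frac h2,\qquad\|x^*\|\le\frac2h,\qquad\frac a2\sum_k\mathrm{dist}(x^*,\mathcal C_k)^2\le\lambda z_0. \tag{17}$$

Let $e_t=\max\{z_{t-1}-z_t-\delta,0\}$, and let $y_k$ be $x^*$ minus its projection onto $\mathcal C_k$. Then $e_t\le|\langle v_{t-1}-v_t,y_{k_t}\rangle|$. The Gram bound gives $\sum_t\langle v_{t-1}-v_t,y\rangle^2\le6\|y\|^2$ for every $y$. Together with (17), this yields $\sum_te_t^2\le12\lambda z_0/a$. By Cauchy–Schwarz,

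$$\Big(\sum_te_t\Big)^2\le\frac{12P\lambda z_0}a\le\frac{hz_0}{32}\le\frac{z_0^2}{16}.$$

Therefore

$$z_P\ge z_0-P\delta-\frac{z_0}4\ge\frac h4.$$

An output with $\|\hat x-x^*\|\le\|x^*\|/(64P)\le h/8$ thus has $\langle v_P,\hat x\rangle\ge h/8$ and $\|\hat x\|\le3/h$. Hence it satisfies

$$\Big\langle v_P,\frac{\hat x}{\|\hat x\|}\Big\rangle\ge\frac1{96P}. \tag{18}$$

### C.3. The Last Direction Stays Hidden

Fix the algorithm's random seed and run it against a simulated oracle with a counter $\ell$, initially zero. On a query $(k,x)$, the oracle increments $\ell$ for as long as $\ell<P$ and $k=k_{\ell+1}$. It then answers using only the constraints of $\mathcal C_k$ with $t\le\ell$, together with the unit ball.

*The simulation is faithful.* Conditionally on the indices, the simulated history, $\ell$ and $v_0,\dots,v_\ell$, the vectors $v_{\ell+1},\dots,v_P$ remain independent and uniform. The simulated projection $p$ is determined by this information and has norm at most one.

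Every omitted constraint of $\mathcal C_k$ has $t\ge\ell+2$, so it involves only these remaining vectors. If $|\langle v_t,p\rangle|\le\delta/2$ for all $t>\ell$, then $p\in\mathcal C_k$ and $p$ is also the true projection. By (16), some simulated answer differs from the true one with probability at most

$$NP^2\,\mathrm e^{-d/(2048P^3)}.$$

*The counter advances slowly.* For this argument, extend the algorithm beyond its budget by cycling through all indices. Let $F_t$ count the failed comparisons with $k_t$ before the successful one.

Given all the vectors and $k_1,\dots,k_{t-1}$, the indices compared with $k_t$ follow a fixed list until the first success. Hence, conditionally,

$$\mathbb P(F_t<N/4)\le\frac{\lceil N/4\rceil}N\le\frac12.$$

Each query produces at most one failed comparison. If the counter reaches $P$ within $NP/16$ queries, then at most $P/4$ of the $F_t$ are at least $N/4$. By the Azuma–Hoeffding inequality, this has probability at most $\mathrm e^{-P/8}\le\mathrm e^{-3}$.

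*Conclusion.* If the final counter is below $P$, then $v_P$ is uniform given the simulated output. By (16), inequality (18) then holds with probability at most $\exp(-d/(2\cdot96^2P^2))$.

For large $C$, this probability, the Gram failure probability and the simulation failure probability sum to at most $1/4$. The success probability over the random instance and the seed is thus at most $1/4+\mathrm e^{-3}<1/2$. Some fixed instance therefore has success probability at most $1/2$. ∎
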